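\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\expk}{\exp_\kappa}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}

\title{Optimal Sample Sizes for Testing $\kappa$-Gaussian Distributions Against Gaussian Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
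\maketitle

\begin{abstract}
We study the smallest sample size $n^*$ at which a goodness-of-fit test of level $0.05$ for a specified $\kappa$-Gaussian distribution on $\R^m$ can have power $0.95$ against all Gaussian scale mixtures with the same mean and covariance. Equivalently, the alternatives are finite mixtures of Student distributions. For every $m\ge1$ and $0<\kappa<2/(m+2)$, we prove that $\log(1+n^*)$ equals $(1+m^3\kappa^2)\log(4/(m\kappa))$ up to universal constant factors. In particular, when $\kappa$ is a fixed fraction of the variance threshold $2/(m+2)$, every test needs exponentially many observations in $m$, although $O(m)$ observations suffice against single Student distributions. Three regimes admit sharper answers. If $m^3\kappa^2\to0$, then $n^*$ has order $m^{-2}\kappa^{-4}$. If $m\to\infty$ and $m^3\kappa^2$ has a finite positive limit outside a countable set, then $n^*$ has one of the orders $m^4,m^6,m^8,\dots$, selected by Hankel determinants of the Airy function. If $m^3\kappa^2\to\infty$ and $m\kappa\to0$, then $\log n^*\sim(\pi^2/192)\,m^3\kappa^2\log(1/(m\kappa))$.
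\end{abstract}

\section{Introduction}

The $\kappa$-Gaussian distribution is obtained from the Gaussian by replacing the exponential function with the deformed exponential of Kaniadakis; see \citet{kaniadakis2013}. It has power-law tails, and in dimension $m$ it has a covariance matrix exactly when $\kappa<2/(m+2)$. \citet{cz2026} proposed a goodness-of-fit (GOF) test for it, based on a nearest-neighbour estimator of $\kappa$-entropy. Their simulations, for $m\le3$, compare dimensions at a fixed fraction of the variance threshold and report good power against Student alternatives with few degrees of freedom. They end by asking whether the Kaniadakis model is really separate from the R\'enyi, Tsallis and Sharma--Mittal family.

The heavy-tailed entropy maximizers of that family are the Student distributions \citep{jv2007}. Mixing them and passing to limits gives the Gaussian scale mixtures, a standard model for heavy tails in statistics \citep{am1974} and, under the name of superstatistics, in physics \citep{bc2003}. It is therefore natural to ask how far power against Student alternatives can be extended to their mixtures, by the entropy test or by any replacement for it.

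The closest earlier result is qualitative. \citet{kaniadakis2013} wrote the $\kappa$-exponential as the Laplace transform of a Bessel weight. That weight changes sign, so the $\kappa$-Gaussian is never a Gaussian scale mixture. We know of no earlier bound on the sample size needed to detect the difference. Our tools have precedents: Hankel determinants in mixture problems \citep{lindsay1989}, quadrature and moment matching to bound divergences \citep{wy2020}, Mellin deconvolution \citep{bg2020}, and the potential theory of weighted polynomials \citep{ms1985,st1997}. Here they are applied to a mixing measure that is signed.

Let $n^*$ be the optimal sample size (Definition~\ref{def:n}), and let $\lambda=m^3\kappa^2$ with $0<\kappa<2/(m+2)$. We prove the following.
\begin{enumerate}
\item If $\lambda\to0$, then $n^*\asymp m^{-2}\kappa^{-4}$. If $m\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$, where $\lambda_0$ avoids a countable set, then $n^*\asymp m^{2N(\lambda_0)}$ for an explicit integer $N(\lambda_0)$. The exponent first jumps at $\lambda_0=4$ and at $\lambda_0=8+4\sqrt7$ (Section~\ref{sec:poly}).
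\item If $\lambda\to\infty$ and $m\kappa\to0$, then $\log n^*\sim\frac{\pi^2}{192}\lambda\log\frac1{m\kappa}$ (Section~\ref{sec:sharp}).
\item At a fixed fraction of the variance threshold, no test has nontrivial power against all scale mixtures until the sample size is exponential in $m$. Against single Student distributions, $O(m)$ observations suffice (Section~\ref{sec:fraction}).
\item Over the whole parameter range, $\log(1+n^*)\asymp(1+\lambda)\log\frac4{m\kappa}$ (Section~\ref{sec:all}).
\end{enumerate}
The lower bounds apply to every test. The upper bounds assume that the null parameters are known, as in the test calibrated by \citet{cz2026}. From that paper we use only the definition of the model.

\section{Preliminaries: The $\kappa$-Gaussian as a Signed Mixture}
\label{sec:prelim}

Let $\expk(z)=\exp\{\kappa^{-1}\arsinh(\kappa z)\}$. After an affine change of variables, the null density is
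\[
f_\kappa(x)=A\expk(-\beta\|x\|^2),\qquad x\in\R^m,
\]
where $A$ and $\beta$ give mass one and covariance $I_m$. We always assume $0<\kappa<2/(m+2)$, and we write
\begin{equation}\label{eq:notation}
b=\frac m2,\qquad \nu=\frac1\kappa,\qquad \tau=\frac b\nu,\qquad h=(2\nu^2)^{-1/3},\qquad t=bh .
\end{equation}
Thus $\nu>b+1$, $\tau=m\kappa/2<1$ and $t^3=\lambda/16$. The letters $c,C$ denote positive constants that may change from line to line but do not vary along the sequence $(m,\kappa)$ under consideration. The notation $\asymp$ means equality up to such factors, and $(b)_k=b(b+1)\cdots(b+k-1)$.

\subsection{The mixing measure}

Let $J_\nu$ be the Bessel function. \citet[Eq.~(4.67) of the arXiv version]{kaniadakis2013} gives
\[
\expk(-r)=\int_0^\infty e^{-r/v}\,\nu J_\nu(\nu/v)\,\frac{dv}v,\qquad r>0.
\]
Put $g_v(r)=r^{b-1}e^{-r/v}/(\Gamma(b)v^b)$ and $\Lambda(dv)=\nu J_\nu(\nu/v)v^{b-1}dv$. The signed measure $\Lambda$ is finite, and for $0<\operatorname{Re}w<\nu$ \citep[10.22.43]{dlmf},
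\begin{equation}\label{eq:mellin}
D(w):=\int v^{w-b}\Lambda(dv)=\frac{(\nu/2)^w}{1+w/\nu}\,\frac{\Gamma((\nu-w)/2)}{\Gamma((\nu+w)/2)} .
\end{equation}
The right side is analytic and has no zeros in $|w|<\nu$. Write $D=D(b)$. Under the null, $R=\beta\|X\|^2$ has density
\begin{equation}\label{eq:p}
p=\frac1D\int g_v\,\Lambda(dv)=\frac{e^{u}g_1}{D},\qquad u(r)=r-\nu\arsinh(r/\nu)\ge0 .
\end{equation}
In particular $D\ge1$ and $p\ge g_1/D$.

\begin{lemma}[Expansions of $D$]\label{lem:D}
Let $\cI(z)=-\frac12\int_0^z\log(1-s^2)\,ds$. As $\nu\to\infty$,
\begin{align}
\log D(w)&=\frac{w(w+1)(w+2)}{6\nu^2}+O\Big(\frac{(1+|w|)^5}{\nu^4}\Big)&&\text{for }|w|\le\nu/2,\label{eq:Dsmall}\\
\log D(\nu z)&=\nu\cI(z)+O(1)&&\text{locally uniformly in }|z|<1,\label{eq:Dcomplex}\\
\log D&=\nu\cI(\tau)+O(\log\nu)&&\text{uniformly in }b<\nu-1.\label{eq:Dlarge}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi$ be the digamma function. Taylor expansion of \eqref{eq:mellin} gives
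\[
\log D(w)=w\{\log(\nu/2)-\psi(\nu/2)\}-\frac{w^3}{24}\psi''(\nu/2)-\log(1+w/\nu)+O(|w|^5/\nu^4).
\]
Here $\log(\nu/2)-\psi(\nu/2)=\nu^{-1}+\nu^{-2}/3+O(\nu^{-4})$ and $-\psi''(\nu/2)=4\nu^{-2}+8\nu^{-3}+O(\nu^{-4})$. Expanding $\log(1+w/\nu)$ to third order proves \eqref{eq:Dsmall}. The other two statements follow from Stirling's formula, since $\cI(z)=z+\frac12(1-z)\log(1-z)-\frac12(1+z)\log(1+z)$.
\end{proof}

\subsection{The Airy scale}

In the variable $x=(\log v)/h$, the mixing measure is
\begin{equation}\label{eq:airyscale}
\Lambda=B_\nu(x)e^{tx}\,dx,\qquad B_\nu(x)=h\nu J_\nu(\nu e^{-hx}).
\end{equation}
Let $j(\ell)=\int_0^\ell(1-e^{-2s})^{1/2}ds$ for $\ell\ge0$. This function is convex, and for $x>0$,
\begin{equation}\label{eq:j}
\nu j(hx)\le\tfrac23x^{3/2},\qquad \nu j(hx)\sim\tfrac23x^{3/2}\quad\text{as }hx\to0 .
\end{equation}

\begin{lemma}[Bessel estimates]\label{lem:bessel}
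We have $|B_\nu|\le1$ on $\R$, and $B_\nu\to\Ai$ locally uniformly as $\nu\to\infty$. For all large $\nu$ and all $x\ge0$,
\begin{equation}\label{eq:B}
c(1+x)^{-1/4}e^{-2x^{3/2}/3}\le B_\nu(x)\le Ce^{-\nu j(hx)} .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $|J_\nu|\le0.675\,\nu^{-1/3}$ on $(0,\infty)$ \citep{landau2000}. The second is the transition formula $\nu^{1/3}J_\nu(\nu+s\nu^{1/3})\to2^{1/3}\Ai(-2^{1/3}s)$, which is uniform for bounded $s$. Olver's uniform approximation states that, uniformly in $\ell\ge0$,
\[
J_\nu(\nu e^{-\ell})=(1+o(1))\Big(\frac{4\zeta}{1-e^{-2\ell}}\Big)^{1/4}\frac{\Ai(\nu^{2/3}\zeta)}{\nu^{1/3}},\qquad \tfrac23\zeta^{3/2}=j(\ell).
\]
For both formulas see \citet[Ch.~11, \S10]{olver1974} and \citet[10.19.8, 10.20.4]{dlmf}. Now $\zeta/(1-e^{-2\ell})\asymp1+\zeta$, and $\Ai(y)\asymp(1+y)^{-1/4}e^{-2y^{3/2}/3}$ for $y\ge0$. This gives the upper bound. It also gives the lower bound, because $\nu^{2/3}\zeta\le x$ when $\ell=hx$, by \eqref{eq:j}.
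\end{proof}

We shall also use that $\Ai<0$ on $[-3.5,-2.5]$, and that $\int\Ai(x)e^{tx}dx=e^{t^3/3}$ for $t>0$.

\section{Testing Against Scale Mixtures: Formal Definition}
\label{sec:def}

\begin{definition}[Optimal sample size]\label{def:n}
Let $\cM_m$ be the set of laws of $\sqrt V Z$, where $Z\sim\mathcal N(0,I_m)$ and $V>0$ is independent of $Z$ with $\E V=1$. Then $n^*=n^*(m,\kappa)$ is the least $n$ for which some test, possibly randomized and based on $n$ i.i.d.\ observations, rejects with probability at most $0.05$ under $f_\kappa$ and at least $0.95$ under every $Q\in\cM_m$.
\end{definition}

\begin{remark}
The finite mixtures of centred isotropic Student laws that have covariance $I_m$ are dense in $\cM_m$ in total variation. Indeed, one can replace $V$ by its conditional mean on a fine finite partition, and each Gaussian component by a Student law with the same covariance and many degrees of freedom. Restricting the alternatives to these mixtures therefore leaves $n^*$ unchanged.
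\end{remark}

Under a scale mixture, $R$ has density $\E g_v$ with $v=2\beta V$. Comparing $\E R$ with its null value shows that $\E V=1$ exactly when $\E v=D(b+1)/D$. Under all these laws the direction of $X$ is uniform and independent of $R$, so divergences can be computed from $R$. For every $Q\in\cM_m$,
\begin{equation}\label{eq:lecam}
n^*\ge\frac{0.9}{d_{\rm TV}(Q,f_\kappa)},\qquad n^*\ge\frac1{\chi^2(Q\|f_\kappa)} .
\end{equation}
Indeed, the total variation distance between the $n^*$-fold products is at least $0.9$. It is at most $n^*d_{\rm TV}$, and at most $\frac12\{(1+\chi^2)^{n^*}-1\}^{1/2}$.

\subsection{Tests from nonnegative functions}

For $\Phi(\ell)=\int e^{i\theta\ell}\varrho(d\theta)$, with $\varrho$ a complex measure, put
\[
\|\Phi\|_*=\int\exp\Big\{\frac{(b+1)\theta^2}{2b^2}\Big\}\,|\varrho|(d\theta).
\]
Since $b\ge1/2$,
\begin{equation}\label{eq:trig}
\Big\|\sum_{k=0}^Ka_k\sin^k(\omega\ell)\Big\|_*\le e^{2K^2\omega^2/b}\sum_{k=0}^K|a_k| .
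\end{equation}

\begin{lemma}[Construction of a test]\label{lem:test}
Suppose that $\Phi\ge0$ on $\R$, that $\|\Phi\|_*<\infty$, and that $S:=-\int\Phi(\log v)\Lambda(dv)>0$. Then $n^*\le81(D\|\Phi\|_*/S)^2$.
\end{lemma}

\begin{proof}
Define
\[
\varphi(r)=\operatorname{Re}\int\frac{\Gamma(b)\,r^{i\theta}}{\Gamma(b+i\theta)}\,\varrho(d\theta).
\]
The product formula for $\Gamma$ gives
\begin{equation}\label{eq:gamma}
\Big|\frac{\Gamma(b)}{\Gamma(b+i\theta)}\Big|^2=\prod_{k\ge0}\Big(1+\frac{\theta^2}{(b+k)^2}\Big)\le\exp\Big\{\frac{(b+1)\theta^2}{b^2}\Big\}.
\end{equation}
Hence $|\varphi|\le\|\Phi\|_*$, and $\int\varphi g_v=\Phi(\log v)$ by Fubini's theorem. So $\E\varphi(R)\ge0$ under every scale mixture, while $\E\varphi(R)=-S/D$ under the null. Reject when the sample mean of $\varphi(R_i)$ exceeds $-S/(2D)$. By Chebyshev's inequality, both errors are at most $0.05$ once $n\ge80(D\|\Phi\|_*/S)^2$. Finally, $D\|\Phi\|_*/S\ge1$.
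\end{proof}

\subsection{A key moment lemma}

For a signed measure $\Delta$ on $(0,\infty)$, write $F_\Delta=\int(g_v/g_1)\,\Delta(dv)$, and let $\|\cdot\|_2$ be the norm of $L^2(g_1)$. The Laguerre polynomials $\mathsf L_k$ with parameter $b-1$ are orthogonal in this space, and
\begin{equation}\label{eq:laguerre}
\frac{g_v}{g_1}=\sum_{k\ge0}(1-v)^k\mathsf L_k\quad(0<v<2),\qquad\|\mathsf L_k\|_2^2=\frac{(b)_k}{k!}.
\end{equation}

\begin{lemma}[Moment matching]\label{lem:match}
Let $d\ge2$ be an integer. Let $\Delta$ be a finite signed measure on a bounded subset of $(0,\infty)$, with $\Lambda+\Delta\ge0$ and $\int v^k\Delta(dv)=0$ for $0\le k<d$. Then $1/n^*\le\|F_\Delta\|_2^2$.

Suppose also that $|\Delta|\le\mathbf 1_{\{v<1\}}|\Lambda|+\Delta_0$, where $\Delta_0\ge0$ has mass $W$ and is carried by $\{|v-1|\le\rho\}$, and that $b\rho^2\le d\le b/2$. Then
\begin{equation}\label{eq:match}
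\frac1{n^*}\le\frac4{t^2}\Big(\frac db\Big)^d+2W^2\Big(\frac{4b\rho^2}d\Big)^d .
\end{equation}
\end{lemma}

\begin{proof}
The measure $(\Lambda+\Delta)/D$ is a probability measure with mean $D(b+1)/D$, so it defines some $Q\in\cM_m$. The density of $R$ under $Q$ is $p+F_\Delta g_1/D$. By \eqref{eq:p}, $\chi^2(Q\|f_\kappa)\le\|F_\Delta\|_2^2$, and \eqref{eq:lecam} gives the first claim.

For the second, $|B_\nu|\le1$ implies
\[
\int|1-v|^k\,|\Delta|(dv)\le\frac1h\int_0^1(1-v)^kv^{b-1}dv+W\rho^k=\frac{k!}{t\,(b+1)_k}+W\rho^k .
\]
Integrate \eqref{eq:laguerre} against $\Delta$; the sums below are finite, which justifies doing so termwise. The terms with $k<d$ vanish, so
\[
\|F_\Delta\|_2^2\le\frac2{t^2}\sum_{k\ge d}\frac{k!}{(b+1)_k}+2W^2\sum_{k\ge d}\frac{(b)_k}{k!}\rho^{2k}.
\]
The first sum equals $b\int_0^1(1-v)^dv^{b-2}dv=\frac b{b-1}\,d!/(b)_d\le2(d/b)^d$. With $s=d/b\in[\rho^2,1/2]$, the second sum is at most $(\rho^2/s)^d(1-s)^{-b}\le(4b\rho^2/d)^d$.
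\end{proof}

\section{Polynomial Sample Sizes}
\label{sec:poly}

\subsection{Near the Gaussian limit}

\begin{theorem}[Small $\lambda$]\label{thm:small}
If $m^3\kappa^2\to0$, with $m$ bounded or not, then $n^*\asymp m^{-2}\kappa^{-4}$.
\end{theorem}

\begin{proof}
Here $\nu\to\infty$ and $b^3=o(\nu^2)$. Apply \eqref{eq:Dsmall} on $|w|\le8b$, and then Cauchy's estimates. For $|w-b|\le6b$ and $0\le k\le4$, we obtain
\begin{equation}\label{eq:cubic}
D(w)=1+\frac{w(w+1)(w+2)}{6\nu^2}+D_1(w),\qquad D_1^{(k)}(w)=o(b^{3-k}/\nu^2).
\end{equation}

\emph{Upper bound.} Let $Y(\ell)=\sqrt b\sin(\sqrt b\,\ell)$. If $U_1,U_2,\dots$ are independent and uniform on $[-1,1]$, then $Y(\ell)=b\ell\,\E e^{i\sqrt bU_1\ell}$. Therefore
\[
\int Y(\log v)^k\Lambda(dv)=b^k\,\E D^{(k)}\big(b+i\sqrt b\,(U_1+\dots+U_k)\big).
\]
By \eqref{eq:cubic}, for $k=2,3,4$ this equals $b^2(b+1)/\nu^2$, $b^3/\nu^2$ and $0$, up to $o(b^3/\nu^2)$. Take $\Phi=(Y-2Y^2)^2$. Since $b+1\le3b$, we get $S\ge(1-o(1))b^3/\nu^2$. Also $D\to1$, and $\|\Phi\|_*\le Cb^2$ by \eqref{eq:trig}. Lemma~\ref{lem:test} gives $n^*\le C\nu^4/b^2$.

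\emph{Lower bound.} Split $\Lambda=\Lambda_1+\Lambda_2$ into its restrictions to $v\le3/2$ and $v>3/2$. By \eqref{eq:B} and the convexity of $j$, we have $\Lambda_2\ge0$ and $\int v^3d\Lambda_2\le e^{-c\nu}$. Thus, for $k\le3$, the moment $M_k=\int(v-1)^kd\Lambda_1$ is the $k$-th forward difference of $D$ at $b$, up to $O(e^{-c\nu})$. By \eqref{eq:cubic},
\[
M_0\to1,\qquad M_1=O(b^2/\nu^2),\qquad M_2\sim(b+2)/\nu^2,\qquad M_3\sim1/\nu^2 .
\]
Under $\Lambda_1/M_0$, the variable $v-1$ therefore has mean $o(1/b)$ and central moments $\mu_2\sim(b+2)/\nu^2=o(b^{-2})$ and $\mu_3\sim\nu^{-2}$. Let $\Lambda_0$ be the positive two-point measure with the same moments $M_0,\dots,M_3$. Its centred atoms are the roots of $z^2-(\mu_3/\mu_2)z-\mu_2$. Hence it is eventually carried by $|v-1|\le\rho:=2/(b+2)$, and $\int|1-v|^kd\Lambda_0\le M_2\rho^{k-2}$ for $k\ge2$.

Let $\mathcal P_3$ be the space of polynomials of degree at most three. By \eqref{eq:laguerre}, the distance in $L^2(g_1)$ satisfies
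\[
\operatorname{dist}(F_{\Lambda_0},\mathcal P_3)^2\le M_2^2\sum_{k\ge4}\frac{(b)_k}{k!}\rho^{2k-4}\le M_2^2(1-\rho)^{-b}\le e^2M_2^2\le\frac{Cb^2}{\nu^4}.
\]
We need the same bound for $F_{\Lambda_1}=e^u-F_{\Lambda_2}$. Put $r_0=\nu^{2/3}$, so that $b=o(r_0)$, and let $P$ be the cubic Taylor polynomial of $e^u$ at $b$. For complex $|z|\le\nu/2$ we have $|u(z)|\le|z|^3/\nu^2$. For $0\le r\le r_0$, Cauchy's estimate for $e^u-1$ on the circle of radius $r+b$ about $r$ gives $|(e^u)^{(4)}(r)|\le C/(b\nu^2)$. On the same interval, $0\le F_{\Lambda_2}\le e^{r_0-c\nu}$. Since $\int(r-b)^8g_1\le Cb^4$,
\[
\int_0^{r_0}(F_{\Lambda_1}-P)^2g_1\le Cb^2/\nu^4 .
\]
For $r>r_0$ we use $|P(r)|\le C(1+r)^3$ and
\[
|F_{\Lambda_1}(r)|\le\frac1h\int_0^{3/2}e^{r(1-1/v)}\frac{dv}v\le\frac Ch\,e^{r/3}.
\]
As $\int_{r_0}^\infty e^{2r/3}g_1\le6^be^{-r_0/6}$, this range contributes less than any negative power of $\nu$. Hence $\operatorname{dist}(F_{\Lambda_1},\mathcal P_3)^2\le Cb^2/\nu^4$.

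Now take $\Delta=\Lambda_0-\Lambda_1$. Its moments of order at most three vanish, so $F_\Delta$ is orthogonal to $\mathcal P_3$. Its norm is therefore at most the sum of the two distances. Lemma~\ref{lem:match} gives $n^*\ge c\nu^4/b^2$.
\end{proof}

\subsection{A staircase of exponents}

For $\lambda=16t^3>0$, define
\[
H_N(\lambda)=\det\Big(e^{-t^3/3}\int x^{i+k}\Ai(x)e^{tx}\,dx\Big)_{i,k=0}^N,\qquad N(\lambda)=\min\{N:H_N(\lambda)\le0\}.
\]
The measure $|\Ai(x)|e^{tx}dx$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximating the indicator of $[-3.5,-2.5]$ gives a real polynomial $P$ with
\begin{equation}\label{eq:negpoly}
\int P(x)^2\Ai(x)e^{tx}\,dx<0 .
\end{equation}
Thus $N(\lambda)<\infty$, by Sylvester's criterion. Call $\lambda$ \emph{critical} if $H_{N(\lambda)}(\lambda)=0$. Each $H_N$ is a polynomial in $t$. It is not identically zero, because the cumulants of the weight are $t^2,2t,2,0,\dots$, so that its standardized moments become Gaussian as $t\to\infty$. There are therefore only countably many critical values.

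\begin{theorem}[Staircase]\label{thm:stair}
Let $m\to\infty$ and $m^3\kappa^2\to\lambda_0\in(0,\infty)$. Then $c\,m^{2N(\lambda_0)}\le n^*\le m^C$ eventually. If $\lambda_0$ is not critical, then $n^*\asymp m^{2N(\lambda_0)}$.
\end{theorem}

\begin{proof}
Write $N=N(\lambda_0)$ and $t\to t_0$. By \eqref{eq:j} and convexity, for every fixed $x_1>0$ we eventually have $\nu j(hx)\ge\frac12\sqrt{x_1}\,x$ for all $x\ge x_1$. Lemma~\ref{lem:bessel} then gives $|B_\nu(x)|e^{tx}\le Ce^{-c|x|}$, which justifies dominated convergence below.

\emph{Upper bound.} Choose $P$ satisfying \eqref{eq:negpoly} at $t_0$. If $\lambda_0$ is not critical, then $H_N(\lambda_0)<0$, and we may take $\deg P\le N$. Put
\[
\Phi(\ell)=P\Big(\frac{\sin(\sqrt b\,\ell)}{h\sqrt b}\Big)^2 .
\]
At $\ell=hx$, the argument of $P$ is bounded by $|x|$ and tends to $x$, since $h\sqrt b=t/\sqrt b\to0$. Hence $S$ has a positive limit. Moreover $D=O(1)$ by \eqref{eq:Dsmall}, and $\|\Phi\|_*\le Cb^{\deg P}$ by \eqref{eq:trig}. Lemma~\ref{lem:test} gives $n^*\le Cb^{2\deg P}$.

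\emph{Lower bound.} The $N\times N$ moment matrix of $\Ai(x)e^{t_0x}dx$ is positive definite. Fix $x_0>0$ so large that this remains true after restriction to $x\le x_0$. Let $\Lambda_1$ be the restriction of $\Lambda$ to $x\le x_0$, and put $M_k=\int\{(v-1)/h\}^kd\Lambda_1$. Then $M_k\to\int_{-\infty}^{x_0}x^k\Ai(x)e^{t_0x}dx$, so $(M_{i+k})_{i,k<N}$ converges to a positive definite matrix.

Gaussian quadrature requires only that this matrix be positive definite. It gives a positive measure $\Lambda_0$ with $N$ atoms and the same moments $M_0,\dots,M_{2N-1}$. In the variable $(v-1)/h$, the atoms are the eigenvalues of $(M_{i+k})^{-1}(M_{i+k+1})$, so they stay bounded. Thus they satisfy $|v-1|\le C/b$, and in particular $v>0$. Apply \eqref{eq:match} with $\Delta=\Lambda_0-\Lambda_1$, $d=2N$, $\rho=C/b$ and $W=O(1)$. This gives $1/n^*\le Cb^{-2N}$.
\end{proof}

\begin{remark}
The determinant identity of Jacobi gives $H_{N+1}H_{N-1}=2(N+1)tH_N^2+H_NH_N''-(H_N')^2$, with derivatives in $t$. From $H_0=1$ and $H_1=2t$ we obtain
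\[
H_2=\lambda-4,\qquad H_3=3(\lambda^2-16\lambda-48),\qquad H_4=72t(\lambda^3-40\lambda^2-2880).
\]
So $n^*\asymp m^4$ for $0<\lambda_0<4$, $n^*\asymp m^6$ for $4<\lambda_0<8+4\sqrt7$, and $n^*\asymp m^8$ for $8+4\sqrt7<\lambda_0\le41.65$.
\end{remark}

\section{Superpolynomial Sample Sizes}
\label{sec:sharp}

When $\lambda\to\infty$, a positive measure can reproduce a growing number of moments of $\Lambda$. We find this number to first order by determining the degree at which a polynomial can first concentrate on the oscillating side of the Airy function.

\subsection{Weighted polynomials}

Put
\[
\Psi(y)=\tfrac23y^{3/2}-y\quad(y\ge0),\qquad a=\frac{\pi^2}4,\qquad k_*=\frac{\pi^2}{24}.
\]
Let $\omega_r$ be the arcsine probability law on $[0,r]$, and define
\[
\sigma(ds)=\frac2\pi\int_0^{\pi/2}s\,\omega_{r^2}(ds)\,dr,\qquad U(z)=\int\log|1-z/s|\,\sigma(ds).
\]
The measure $\sigma$ has mass $k_*$ and the bounded density $2\pi^{-2}\sqrt s\,\arcosh\sqrt{a/s}$ on $[0,a]$. Hence $U$ is continuous on $\mathbb C$, and $U(0)=0$. The Stieltjes transform of the arcsine law gives
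\[
\int\frac{\sigma(ds)}{z-s}=\frac2\pi\int_0^{\pi/2}(1-r^2/z)^{-1/2}\,dr-1 .
\]
Taking real parts on the real axis, we find $U'(y)=\sqrt y-1$ on $(0,a)$ and $U'(y)\le\sqrt y-1$ for $y>a$. The same formula gives $U'$ on the negative axis. Consequently $U=\Psi$ on $[0,a]$, and for $y\ge0$,
\begin{equation}\label{eq:U}
U(y)\le\Psi(y),\qquad U(-y)=y-\frac2\pi\int_0^y\sqrt s\,\arsinh\sqrt{a/s}\,ds .
\end{equation}
Write $|P|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$.

\begin{lemma}[The critical degree]\label{lem:weighted}
\begin{enumerate}
\item[(i)] Fix $0<k<k_*$. For all large $L$, every polynomial $P$ of degree at most $kL$ satisfies
\[
\int_{-\infty}^0|P(y)|e^{(L-1)y}\,dy\le e^{-cL}\int_0^a|P(y)|e^{-L\Psi(y)}\,dy .
\]
\item[(ii)] For all large $L$ there is a polynomial $\Pi_L\ge0$ on $\R$, of degree at most $k_*L$ and with $|\Pi_L|_1\le e^{CL}$, such that
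\begin{align*}
\Pi_L(y)&\le L^Ce^{LU(y)}&&\text{for }|y|\le L,\\
\Pi_L(y)&\ge L^{-C}e^{L|y|}&&\text{for }-4\le L^{2/3}y\le-1 .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Normalize $P$ so that $\max_{[0,a]}|P|e^{-L\Psi}=1$. The function $G(z)=\int\log|1-z/s|\,\omega_a(ds)$ is the Green function of the complement of $[0,a]$. It is continuous, nonnegative, and zero on $[0,a]$. Put $\widetilde U=U-(k_*-k)G$. Then $\log|P|-L\widetilde U$ is subharmonic off $[0,a]$, bounded above near infinity, and nonpositive on $[0,a]$. By the maximum principle, $\log|P|\le L\widetilde U$ on $\mathbb C$.

The mean of $\widetilde U$ over the circle $|z|=r$ is
\[
\int\log_+(r/s)\,\{\sigma-(k_*-k)\omega_a\}(ds)\le Cr-c\sqrt r
\]
for small $r$. Fix $r$ so that this is negative. By continuity, the mean is at most $-c$ over every circle of radius $r$ whose centre $y$ satisfies $|y|\le r'$, for some fixed $r'>0$. Since $\log|P|$ is subharmonic, $|P(y)|\le e^{-cL}$ for such $y$. For $y\le-r'$, \eqref{eq:U} gives $\widetilde U(y)\le U(y)\le|y|-c(1+|y|)$. Thus $|P(y)|\le e^{L|y|-cL(1+|y|)}$ for all $y\le0$, and the integral on the left is at most $e^{-cL}$.

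For the integral on the right, take a subinterval of $[0,a]$ of length $1/L$ that contains a maximizer of $|P|e^{-L\Psi}$. On it, $L\Psi$ varies by at most one. By Markov's inequality for polynomials, $|P|$ exceeds half its maximum over this subinterval on a set of length at least $cL^{-3}$. So the integral is at least $cL^{-3}$, which proves (i).

(ii) For $1\le i\le\lfloor k_*L/2\rfloor$, choose $s_i\in[0,a]$ with $\sigma([0,s_i])=2i/L$. Let $\sigma_L$ put mass $2$ at each $s_i$, and set
\[
\Pi_L(y)=\exp\Big\{-L\int\log s\,\sigma(ds)\Big\}\prod_i(y-s_i)^2 .
\]
The bounds on the degree and the coefficients are immediate. Also
\[
\log\Pi_L(y)-LU(y)=\int\log|y-s|\,(\sigma_L-L\sigma)(ds).
\]
The distribution functions of $\sigma_L$ and $L\sigma$ differ by at most $2$. For $|y|\le L$, the function $s\mapsto\log\max(|y-s|,1/L)$ has supremum norm and total variation $O(\log L)$ on $[0,a]$. Integration by parts shows that its integral against $\sigma_L-L\sigma$ is $O(\log L)$. Removing the truncation decreases the $\sigma_L$ integral, and changes the $L\sigma$ integral by $O(1)$ because $\sigma$ has bounded density. This proves the upper bound. For $-4\le L^{2/3}y\le-1$ the truncation has no effect, and $LU(y)=L|y|-O(\log L)$ by \eqref{eq:U}. This proves the lower bound.
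\end{proof}

\subsection{The sharp constant}

\begin{theorem}[Sharp logarithmic asymptotics]\label{thm:sharp}
If $m^3\kappa^2\to\infty$ and $m\kappa\to0$, then
\[
\log n^*\sim\frac{\pi^2}{192}\,m^3\kappa^2\log\frac1{m\kappa}.
\]
\end{theorem}

\begin{proof}
Put $L=t^3=\lambda/16\to\infty$ and $\delta=L/b=ht^2=\tau^2/2\to0$. The claim is that $\log n^*\sim2k_*L\log(1/\tau)$.

\emph{Lower bound.} Fix $0<k<k_*$, and use the variable $y=(v-1)/\delta$. By \eqref{eq:airyscale}, the density of $\Lambda$ in this variable is
\[
t^2B_\nu(x)(1+\delta y)^{b-1},\qquad x=h^{-1}\log(1+\delta y)\le t^2y .
\]
For $y<0$ its modulus is at most $t^2e^{(L-1)y}$. For $0\le y\le a$ it lies between $e^{-L\Psi(y)-o(L)}$ and $e^{CL}$, by Lemma~\ref{lem:bessel}. Let $\Delta_0$ be the restriction of $\Lambda$ to $1\le v\le1+a\delta$. Lemma~\ref{lem:weighted}(i) shows that, eventually,
\[
\Big|\int_{v<1}P\,d\Lambda\Big|\le\int|P|\,d\Delta_0\qquad\text{whenever }\deg P\le kL .
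\]
By the Hahn--Banach theorem in $L^1(\Delta_0)$, there is a real function $q$ with $|q|\le1$ such that $\int Pq\,d\Delta_0=\int_{v<1}P\,d\Lambda$ for all these $P$. Set $\Delta=q\Delta_0-\mathbf 1_{\{v<1\}}\Lambda$. Then $\Lambda+\Delta\ge0$, and Lemma~\ref{lem:match} applies with $d=\lfloor kL\rfloor+1$, $\rho=a\delta$ and $W\le e^{CL}$. Both $d/b$ and $b\rho^2/d$ are $O(\delta)$. Therefore
\[
\log n^*\ge kL\log(1/\delta)-CL\ge2kL\log(1/\tau)-CL .
\]
Now let $k\uparrow k_*$.

\emph{Upper bound: construction.} From here on, use the variable $y=(\log v)/\delta$, in which $\Lambda$ has density
\[
w(y)=t^2B_\nu(t^2y)e^{Ly}.
\]
For $y\le0$ we have $|w(y)|\le t^2e^{-L|y|}$. For $y\ge16$, convexity and \eqref{eq:j} give $\nu j(\delta y)\ge(y/16)\,\nu j(16\delta)\ge2Ly$, so $|w(y)|\le Ct^2e^{-Ly}$.

Fix $\eta\in(0.9,1)$ and $\varepsilon\in(0,0.1)$. Let $y_0\ge16$ be a constant to be chosen, and put $y_*=-3/t^2$, $\xi=0.4/t^2$ and $N=\lfloor\varepsilon L\rfloor$. With $T_N$ the Chebyshev polynomial, define
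\[
\Pi(y)=\Pi_{L/\eta^2}(\eta^2y),\qquad
\Xi(y)=T_N\Big(1+\frac{\xi^2-(y-y_*)^2}{2y_0^2}\Big)^2,\qquad P=\Pi\,\Xi .
\]
Then $P\ge0$, and $K:=\deg P\le(k_*/\eta^2+4\varepsilon)L\le L$. Since $|T_N|_1\le3^N$, we have $|\Xi|_1\le36^N$. Hence $|P|_1\le e^{C_0L}$, with $C_0$ independent of $y_0$. Choose $y_0$ so that $C_0+\log y\le y/2$ for all $y\ge y_0$. We test with
\[
\Phi(\delta y)=P(\tilde y),\qquad \tilde y=\tau^{-1}\sin(\tau y).
\]
The frequency in \eqref{eq:trig} is $\omega=\tau/\delta=2/\tau$, and $\tau^2b=2L$. Therefore
\begin{equation}\label{eq:cost}
\|\Phi\|_*\le e^{(C_0+4)L}\tau^{-K}.
\end{equation}

\emph{Upper bound: sign of the integral.} Since $|\tilde y|\le|y|$, the range $|y|>y_0$ contributes at most $Ct^2\int_{y_0}^\infty e^{C_0L}y^Le^{-Ly}dy=o(1)$ to $\int P(\tilde y)w(y)\,dy$. We next show that
\begin{equation}\label{eq:flat}
\Pi(\tilde y)\,|w(y)|\le L^C\qquad\text{for }|y|\le y_0 .
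\end{equation}
On this range $\tilde y=(1+o(1))y$ uniformly. For $y\le0$, Lemma~\ref{lem:weighted}(ii) and \eqref{eq:U} give $\Pi(\tilde y)\le L^Ce^{L|y|}$, which suffices. For $0\le y\le y_0$ they give
\[
\Pi(\tilde y)\le L^C\exp\big\{L\big(\tfrac23\eta y^{3/2}-y+\tau^2y^3/6\big)\big\}.
\]
Meanwhile $|w(y)|\le Ct^2\exp\{Ly-(\tfrac23-o(1))Ly^{3/2}\}$, by \eqref{eq:j} and \eqref{eq:B}. Since $\eta<1$ and $\tau^2y^3=o(1)\,y^{3/2}$, this proves \eqref{eq:flat}.

Let $|y|\le y_0$. If $|\tilde y-y_*|\ge\xi$, then $\Xi(\tilde y)\le1$, so such $y$ contribute at most $L^C$ in total. Otherwise $t^2y\in[-3.5,-2.5]$, where $B_\nu\le-c$, so the integrand is nonpositive.

On the smaller interval $t^2y\in[-3.1,-2.9]$ we have $|\tilde y-y_*|\le\xi/2$. The inequality $T_N(1+s)\ge\frac12(1+\sqrt{2s})^N$, valid for $s\ge0$, gives $\Xi(\tilde y)\ge\exp(cL^{1/3})$ there. On the same interval $L|y-\tilde y|=o(1)$, so $\Pi(\tilde y)e^{Ly}\ge L^{-C}$ by Lemma~\ref{lem:weighted}(ii). Altogether, for large $L$,
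\[
\int\Phi(\log v)\,\Lambda(dv)\le L^C-L^{-C}\exp(cL^{1/3})\le-1 .
\]
Finally, $\log D=O(L)$ by \eqref{eq:Dsmall}. Lemma~\ref{lem:test} and \eqref{eq:cost} yield
\[
\log n^*\le2(k_*/\eta^2+4\varepsilon)L\log(1/\tau)+CL .
\]
Let $\eta\uparrow1$ and $\varepsilon\downarrow0$.
\end{proof}

\section{A Fixed Fraction of the Variance Threshold}
\label{sec:fraction}

If $\kappa=\tau_0\cdot2/(m+2)$ with $\tau_0$ fixed and $m\to\infty$, then $\tau\to\tau_0$. This is the scaling used by \citet{cz2026} to compare dimensions.

\subsection{Power against scale mixtures}

\begin{theorem}[Exponential sample size]\label{thm:exp}
If $m\to\infty$ and $m\kappa/2\to\tau_0\in(0,1]$, then
\[
\frac{\cI(\tau_0)}{2\tau_0}\le\liminf\frac{\log n^*}m\le\limsup\frac{\log n^*}m\le\frac{\cI(\tau_0)}{\tau_0}+\frac12 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Dlarge}, $m^{-1}\log D\to\cI(\tau_0)/(2\tau_0)>0$.

\emph{Lower bound.} By \eqref{eq:airyscale}, $|\Lambda|((0,1))\le1/t\to0$. The restriction $\Lambda_+$ of $\Lambda$ to $[1,\infty)$ is positive. It has mass $D+O(1)$ and first moment $D(b+1)+O(1)$, and its first moment is at least its mass. After normalization, it therefore defines a scale mixture within total variation distance $O(1/D)$ of $f_\kappa$, with $\E v=(1+O(1/D))D(b+1)/D$.

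Multiply $v$ by a constant $s=1+O(1/D)$ to make the covariance exactly $I_m$. The Kullback--Leibler divergence of $g_{sv}$ from $g_v$ is $b(s-1-\log s)$. By Pinsker's inequality, the resulting $Q\in\cM_m$ satisfies
\begin{equation}\label{eq:tv}
d_{\rm TV}(Q,f_\kappa)\le C\sqrt b/D .
\end{equation}
Now apply \eqref{eq:lecam}.

\emph{Upper bound.} Let $\phi(x)=\{\sin(\Omega(x+3))/(\Omega(x+3))\}^2$. Since $\Ai$ is bounded and continuous and $\Ai(-3)<0$, we can fix $\Omega$ so large that $\int\phi\Ai<0$. Fix $s>1$, and put
\[
\Phi(\ell)=e^{-b(\ell+s)^2/(2s)}\phi(\ell/h).
\]
Because $bh^2\to0$ and $|B_\nu|\le1$, dominated convergence gives
\[
S=-e^{-sb/2}\int\phi(x)e^{-bh^2x^2/(2s)}B_\nu(x)\,dx\ge c\,e^{-sb/2}.
\]
The measure $|\varrho|$ belonging to $\Phi$ is dominated by the law of $\theta_1+\theta_2$, where $\theta_1\sim\mathcal N(0,b/s)$ and $|\theta_2|\le2\Omega/h$. For fixed $s'\in(1,s)$ and large $b$,
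\[
\frac{(b+1)(\theta_1+\theta_2)^2}{2b^2}\le\frac{s'\theta_1^2}{2b}+\frac{C\theta_2^2}b .
\]
Hence $\|\Phi\|_*\le C\exp\{C/(bh^2)\}=e^{o(m)}$. Lemma~\ref{lem:test} gives $\log n^*\le2\log D+sb+o(m)$. Let $s\downarrow1$.
\end{proof}

\begin{corollary}[A limit on every GOF test]\label{cor:power}
Fix $\tau_0\in(0,1)$ and let $\kappa=2\tau_0/(m+2)$. As $m\to\infty$, there are alternatives $Q_m\in\cM_m$ against which every test of level $\alpha$ based on $n$ observations has power at most
\[
\alpha+n\exp\Big\{-\Big(\frac{\cI(\tau_0)}{2\tau_0}+o(1)\Big)m\Big\}.
\]
Each $Q_m$ has a smooth positive density with bounded derivatives and tails of order $\|x\|^{-2/\kappa}$.
\end{corollary}

\begin{proof}
Take the mixture in \eqref{eq:tv}. Its mixing variable is bounded away from zero, which gives the smoothness. The part removed from $f_\kappa$ has Gaussian decay, so the tail order is unchanged.
\end{proof}

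The corollary covers the nearest-neighbour entropy test with any number of neighbours, and any two-sided or bias-corrected version of it.

\subsection{Power against Student-\emph{t} alternatives}

The exponential cost does not arise if the alternatives are single Student distributions.

\begin{proposition}\label{prop:student}
Let $m\to\infty$ and $m\kappa/2\to\tau_0\in(0,1)$. There is a test of level $0.05$ that uses $O(m)$ observations and has power at least $0.95$ against every centred isotropic Student or Gaussian distribution.
\end{proposition}

\begin{proof}
Let $\chi(\theta)$ be the integral of $v^{i\theta}$ against the mixing measure, which is $\Lambda/D$ under the null. By \eqref{eq:gamma}, the pair $(\chi(\sqrt b),\chi(2\sqrt b))$ is the mean of a uniformly bounded function of $R$. By Chebyshev's inequality, it suffices to show that the null pair is at distance at least $c/\sqrt b$ from every alternative pair. Suppose instead that some sequence of alternatives is at distance $o(1/\sqrt b)$.

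Under the null, $\chi(\theta)=D(b+i\theta)/D$. Use \eqref{eq:Dcomplex}, Cauchy's estimates, and $\cI''(z)=z/(1-z^2)$. With $s=\tau_0^2/(1-\tau_0^2)$, Taylor expansion gives
\[
|\chi(\sqrt b)|\to e^{-s/2},\qquad|\chi(2\sqrt b)|\to e^{-2s},\qquad
\sqrt b\,\arg\frac{\chi(2\sqrt b)}{\chi(\sqrt b)^2}\to-\frac{\tau_0^2(1+\tau_0^2)}{(1-\tau_0^2)^2}.
\]
The alternatives must have the same three limits.

For a Student law with $2d$ degrees of freedom, $\chi(\theta)=e^{i\theta\ell_0}\Gamma(d-i\theta)/\Gamma(d)$ for some real $\ell_0$. The modulus increases with $d$ by \eqref{eq:gamma}, and it equals one in the Gaussian case. If $b/d\to s'\in(0,\infty)$, then $|\chi(\sqrt b)|\to e^{-s'/2}$. The first limit therefore forces $b/d\to s$. Since $\psi''(d)\sim-d^{-2}$, the third limit is then $-s^2=-\tau_0^4/(1-\tau_0^2)^2$. This is a contradiction.
\end{proof}

\section{The Whole Parameter Range}
\label{sec:all}

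\begin{theorem}[Uniform order]\label{thm:all}
There are universal constants $0<c<C<\infty$ such that, for all $m\ge1$ and $0<\kappa<2/(m+2)$,
\[
c\,(1+m^3\kappa^2)\log\frac4{m\kappa}\le\log\big(1+n^*(m,\kappa)\big)\le C\,(1+m^3\kappa^2)\log\frac4{m\kappa}.
\]
\end{theorem}

\begin{proof}
It suffices to show that every sequence $(m,\kappa)$ has a subsequence along which $\log(1+n^*)\asymp(1+\lambda)\log(4/(m\kappa))$. We may therefore assume that $\kappa$, $\tau$ and $\lambda$ converge, allowing $\lambda\to\infty$.

Suppose first that $\kappa\to0$. If $\lambda\to0$, Theorem~\ref{thm:small} gives $n^*\asymp m^2(m\kappa)^{-4}$, where $m\kappa\to0$ and $1\le m\le(m\kappa)^{-2}$. If $\lambda\to\lambda_0\in(0,\infty)$, use Theorem~\ref{thm:stair} and $m\asymp(m\kappa)^{-2}$. If $\lambda\to\infty$ and $\tau\to0$, use Theorem~\ref{thm:sharp}. If $\tau\to\tau_0>0$, then $\lambda\asymp m$ and $\log(4/(m\kappa))\asymp1$, and Theorem~\ref{thm:exp} applies.

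If $\kappa$ has a positive limit, we may assume that $m$ is constant and that $\nu\to\nu_0\ge b+1$. Since $n^*\ge1$, it remains to show that $n^*$ is bounded. In the variable $\ell=\log v$, the measure $\Lambda$ converges in total variation to the measure with density $\nu_0J_{\nu_0}(\nu_0e^{-\ell})e^{b\ell}$. This follows by dominated convergence from $|J_\nu(z)|\le\min\{1,(z/2)^\nu/\Gamma(\nu+1)\}$. The limiting density is bounded, continuous, and negative at some point $\ell_0$. For a large fixed $\Omega$, the function $\Phi(\ell)=\{\sin(\Omega(\ell-\ell_0))/(\Omega(\ell-\ell_0))\}^2$ therefore has $S\ge c$ eventually, and $\|\Phi\|_*<\infty$. As $D$ is bounded, Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Conclusion}

The $\kappa$-Gaussian is never a mixture of Student distributions, but the cost of establishing this from data is governed by $m^3\kappa^2$. At the scale $\kappa\asymp m^{-3/2}$ the cost is polynomial in the dimension, with an exponent that rises in steps. Above that scale it is superpolynomial, and at a fixed fraction of the variance threshold it is exponential. Power against single Student alternatives therefore gives no guarantee against their mixtures, whatever entropy estimator is used.

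Three questions are left open. Theorem~\ref{thm:exp} bounds the exponential rate at a fixed fraction of the threshold but does not identify it. Theorem~\ref{thm:stair} does not give the exact order at the critical values. Finally, the lower bounds remain valid when the mean, the covariance or $\kappa$ is unknown, since that only enlarges the hypotheses, but the upper bounds are proved for a fully specified null.

\end{document}
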